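# The entropy deficit of horizontal visibility graph motifs for continuous piecewise monotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential motifs of the horizontal visibility graph group the ordinal patterns of a time series into classes. For piecewise monotone interval maps, ordinal patterns are known to retain all the entropy of the dynamics. We ask how much of it survives the grouping. For every continuous piecewise monotone map of positive topological entropy, we prove that the number of admissible motifs grows exponentially, at a rate strictly below the topological entropy. The motif entropy rate lies strictly between zero and the Kolmogorov–Sinai entropy for the ergodic measures of maximal entropy of these maps. The same holds for ergodic absolutely continuous invariant measures with positive Lyapunov exponent of $C^{1+\alpha}$ maps with finitely many critical points. In particular, at no parameter of the logistic family with such a measure do the block entropies of the degree sequence converge to the Lyapunov exponent, contrary to what numerical work had suggested. For the fully chaotic logistic map, the fraction of entropy lost is between $1/8$ and $13/60$.

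## I. Introduction

Many methods of nonlinear time series analysis replace a signal by a combinatorial object that depends only on the order of the data. Ordinal patterns record every comparison within a window. The horizontal visibility graph (HVG) [1] involves only those pairs of data that are not separated by a value higher than either of them. Iacovacci and Lacasa [2] connected the two through sequential motifs, the subgraphs of the HVG on $n$ consecutive nodes. They observed that each motif corresponds to a set of ordinal patterns, defined a motif entropy, and suggested comparing it with permutation entropy.

How much information about a deterministic system is erased when its ordinal patterns are merged into motifs? For piecewise monotone interval maps, Bandt, Keller and Pompe [3] proved that ordinal patterns recover both the Kolmogorov–Sinai and the topological entropy. Motifs cannot carry more than $\log 4$ per step, but for maps of moderate entropy the available evidence suggested that nothing is lost. Entropies of HVG degrees follow the Lyapunov exponent along several routes to chaos [4, 5]. In the closest earlier work, Lacasa and Just [6] found numerically that block entropies of the degree sequence appear to converge to the Lyapunov exponent throughout the chaotic region of the logistic family. They proposed that the HVG might induce a generating partition.

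We show that a positive amount of information is lost per step. For topological entropy this holds for **every** continuous piecewise monotone map of positive entropy. For Kolmogorov–Sinai entropy it holds for the two classes of measures named in the abstract.

The loss comes from the folds of the map. Two points on opposite sides of a fold can have the same future and almost the same past. We show that the two resulting orbits can have exactly the same infinite graph, and that this happens on a set of positive measure. The idea resembles the "diamonds" that lower the entropy of sliding block codes [7]. Here, however, the code has unbounded range and the two orbits differ at infinitely many times, so most of the work goes into controlling the long edges.

Section II sets up motif entropy. Section III proves the loss of Kolmogorov–Sinai entropy and quantifies it for the fully chaotic logistic map. Section IV treats the number of admissible motifs, Section V examines the hypotheses, and Section VI concludes. Two appendices contain the explicit computation and the verification of a regularity condition.

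## II. Motifs and their entropy

The HVG of a finite or infinite series $(x_t)$ joins $i<j$ when $x_t<\min(x_i,x_j)$ for all $i<t<j$. Drawn as arcs above the time axis, its edges do not cross [8]. We will use the following criterion for two series to have the same graph.

**Lemma 1.** *Let $x$ and $x'$ be indexed by the same interval of $\mathbb Z$, and let $x$ have distinct values. Suppose that $x'_i<x'_j$ whenever $i,j$ are adjacent in the HVG of $x$ and $x_i<x_j$. Then on each finite window $x'$ has a unique maximum, at the same site as $x$, and the two HVGs coincide.*

**Proof.** From any site of the window, move repeatedly to the nearest site with a higher $x$-value in the direction of the maximum. Each move follows an edge, so $x'$ also increases along the path. This proves the first claim. The second follows because $i<j$ are adjacent exactly when $i$ is the unique maximum of $[i,j-1]$ and $j$ is the unique maximum of $[i+1,j]$. ∎

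**Definition** (*motif entropy* [2]). Let $(x_t)_{t\in\mathbb Z}$ be stationary and ergodic, with almost surely distinct values, and let $G$ be its HVG. The motif $M_n$ is the labelled subgraph of $G$ on $1,\dots,n$. Its law is the motif profile $\mathbf Z^n$, and the motif entropy is $S_n=H(M_n)/n$, where $H$ is Shannon entropy.

HVGs of distinct data can be encoded by their degrees [9, 10]. We use a variant: let $k_t$ be the number of neighbours $i<t$ of $t$ with $x_i<x_t$. Recall that Shannon entropy is finite and continuous on any family of distributions on $\mathbb N^\ell$ with uniformly bounded means.

**Lemma 2.** *The process $(k_t)$ and the graph $G$ determine each other. The limit $S=\lim S_n$ exists and equals the entropy rate of $(k_t)$.*

**Proof.** Almost surely each value is exceeded both earlier and later, so each node has exactly one higher neighbour on each side. Hence $t$ has $k_t+1$ earlier neighbours. Each node is counted in exactly one $k_t$, so $\mathbb E k_t=1$ by stationarity.

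Keep a chronological list of the nodes not yet exceeded. When $t$ arrives, it is joined to the last $k_t+1$ entries, the last $k_t$ entries are deleted, and $t$ is appended. Thus $k_1,\dots,k_n$ determine $M_n$.

Conversely, for $t\le n$, the value $k_t$ is determined by $M_n$ and the number $e_t$ of neighbours of $t$ in $(-\infty,0]$. Stationarity and dominated convergence give $\mathbb E e_t\to0$, so $H(e_t)\to0$. Therefore $H(k_1,\dots,k_n)=H(M_n)+o(n)$. ∎

Three consequences will be useful.

- The list rule also works within a finite series, with the list possibly running out. There $\sum k_t\le n$, so distinct data produce at most $4^n$ motifs of size $n$.
- The graph $G$ determines the order of any adjacent pair $i<j$, since $x_i>x_j$ exactly when $i$ is the earliest neighbour of $j$.
- The sequences of degrees, in-degrees and out-degrees are factors of $(k_t)$, so their entropy rates are at most $S$.

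**Interval maps.** From now on $f:[0,1]\to[0,1]$ is continuous and *piecewise monotone*: it is strictly monotone on each of finitely many maximal closed intervals $Z_1,\dots,Z_d$ covering $[0,1]$, called laps. Laps meet at turning points.

For a non-atomic ergodic invariant probability measure $\mu$, let $(x_t)_{t\in\mathbb Z}$ be the stationary process with marginal $\mu$ and $x_{t+1}=f(x_t)$. Almost surely its values are distinct and avoid the turning points. Let $a_t$ be the index of the lap containing $x_t$, and let $\omega=(a_{-1},a_{-2},\dots)$ be the past itinerary. The pair $(\omega,x_0)$ determines the whole orbit.

It is standard that $a_0,a_1,\dots$ determine $x_0$ almost surely. The Kolmogorov–Sinai entropy $h=h(\mu)$ is therefore the entropy rate of $(a_t)$. Write $S=S(\mu)$. Pinsker's formula for the entropy relative to a factor [11] gives

$$h-S=H(a_0\mid x_1,G).\tag{1}$$

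**Relation with ordinal patterns.** The ordinal pattern $\Pi_n$ of $x_1,\dots,x_n$ determines $M_n$, and $H(\Pi_n)/n\to h$ by [3]. Hence $H(\Pi_n\mid M_n)=(h-S)n+o(n)$. The quantity (1) is thus the information per step erased by merging patterns into motifs.

## III. Theory

### A. Repetitions along edges

Changing an orbit near time $0$ can affect a comparison in the distant past only if the two compared points share a long itinerary. We first show that only finitely many edges are exposed in this way.

**Definition** (*echo*). A node $t<v$ is an echo for time $v$ if it has a neighbour $u$ in $G$ such that $a_{u+s}=a_{t+s}$ for all $0\le s<v-t$.

**Lemma 3.** *If $h>0$, then almost surely time $0$ has only finitely many echoes.*

**Proof.** We use a packing argument of Ornstein–Weiss type [12]. The additional ingredient is that noncrossing edges are cheap to describe.

Consider first echoes with $u<t$. An echo $t<v-1$ for $v$ is also an echo for $v-1$. By ergodicity, the event that there are infinitely many has probability $0$ or $1$. Suppose it has probability $1$, and fix $L>2$. Call $v$ *good* if it has such an echo with $L\le v-t\le R$ and $|u-t|\le R$. Choose $R$ so that $v$ is good with probability at least $1-1/L$.

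Parse $[1,n]$ from right to left, starting at $v=n-R$ and stopping when $v\le2R$. If $v$ is good, select such a pair $(t,u)$, make $[t,v)$ a block, and move to $t$. Otherwise move to $v-1$. Call the sites outside the blocks free. There are at most $n/L$ blocks, and the expected number of free sites is at most $n/L+O(R)$.

Record the following data:

- the set of free sites, the set of block starts $t$, and the set of selected neighbours $u$;
- the graph formed by the selected edges;
- the symbols at the free sites.

These data identify each symbol in a block with a specified earlier symbol in $[1,n]$, so they determine $a_1,\dots,a_n$.

The selected graph is noncrossing and has at most $2n/L$ vertices and $n/L$ edges. Given its vertex set, it is specified by a word of length at most $4n/L$ in three letters (vertex, opening bracket, closing bracket). Writing $\eta$ for the binary entropy function and letting $n\to\infty$, we obtain

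$$h\le3\eta(1/L)+\frac{4\log3+\log d}{L}.$$

Letting $L\to\infty$ gives $h=0$, a contradiction. For echoes with $u>t$ the argument is the same, with the symbols recovered from right to left. ∎

### B. Loss of Kolmogorov–Sinai entropy

We need a hypothesis that lets us vary the present while keeping the past itinerary fixed.

**Definition** (*regular measure*). An ergodic measure $\mu$ with $h>0$ is regular if:

1. images and preimages under $f$ of Lebesgue null sets are null;
2. there is an open interval $I$ such that, for a set of pasts $\omega$ of positive probability, Lebesgue measure on $I$ is absolutely continuous with respect to the conditional law of $x_0$ given $\omega$.

**Theorem 1.** *If $f$ is continuous and piecewise monotone and $\mu$ is regular, then $0<S(\mu)<h(\mu)$.*

**Proof.** Suppose first that $S=0$. A zero-entropy factor lies in the Pinsker algebra, which is both the past tail and the future tail of $(a_t)$ [11]. Hence $G=\Phi(\omega)=\Psi(x_0)$ almost surely, for measurable functions $\Phi,\Psi$. For almost every past in condition 2, $\Psi$ equals $\Phi(\omega)$ Lebesgue almost everywhere on $I$. So $\Phi$ has the same value for these pasts, and $G$ equals one fixed graph with positive probability.

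By recurrence this graph is periodic. As its degrees are finite, its edges have bounded length. But for every $n$, the nearest nodes on the two sides of $[-n,n]$ that exceed the maximum of this window are adjacent. This contradiction shows that $S>0$.

Now suppose that $S=h$. By (1), on a set of orbits of full measure,

$$a_t\text{ is determined by }(x_{t+1},G)\quad\text{for every }t.\tag{2}$$

Let $K=\operatorname{supp}\mu$ and $b=\max K$. Call an orbit *typical* if it belongs to this set and has the following almost sure properties: its values are distinct, lie in $K\setminus\{b\}$, avoid the turning points and accumulate at $b$ in both time directions, and time $0$ has finitely many echoes.

By regularity we can fix one past $\omega$ such that Lebesgue almost every $x\in I$ is the time-zero value of a typical orbit with past $\omega$. We call these $x$ typical too.

The points that admit a backward orbit through the laps prescribed by $\omega$ form a closed interval, which must contain $I$. So every $x\in I$ defines an orbit $(X_t(x))_{t\in\mathbb Z}$ with $X_0(x)=x$ and past $\omega$. Each $X_t$ is continuous, and hence takes values in $K$. For $t<0$, the set $J_t=X_t(I)$ is an open interval, and

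$$\text{every point of }J_t\text{ has an itinerary beginning with }a_t\dots a_{-1}.\tag{3}$$

We construct two typical points that violate (2).

*Step 1: a fold whose orbit reaches $b$.* We claim that every open subinterval $I'\subset I$ contains a point whose orbit hits $b$.

The set $W=\bigcup_{n\ge0}f^n(I')\subset K$ has full measure by ergodicity, so its closure is $K$. Some iterate of $I'$ meets $I'$, so $W$ is a finite union of nondegenerate intervals and $E=K\setminus W$ is finite. Since $f(K)=K$ and $f(W)\subset W$, the map $f$ permutes $E$.

If $b\in E$, then for some $p\ge1$ the point $b$ is fixed by $f^p$ and has no other $f^p$-preimage in $K$. The map $f^p$ is increasing just below $b$. By compactness,

$$K\cap f^{-p}\big([f^p(y),b]\big)=[y,b]$$

for all $y<b$ close to $b$. Thus $\mu[y,b]=\mu[f^p(y),b]$. Since $K$ contains a left neighbourhood of $b$, this forces $f^p(y)=y$ for all such $y$. That is impossible for a non-atomic ergodic measure, which proves the claim.

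Only finitely many periodic points hit $b$. We may therefore choose a non-periodic $z\in I$ and a least $T\ge1$ with $f^T(z)=b$. The values $z_t=X_t(z)$, $t\le T$, are distinct. Indeed, an equality $z_s=z_t$ with $s<t$ would make $z$ periodic if $s\le0$, and would contradict the minimality of $T$ if $s>0$. In particular $z_t<b$ for $t<T$.

Since $f^T$ has a local maximum at $z$, there is a first $\ell\in[0,T)$ such that $z_\ell$ is a turning point. Near $z$ the map $f^\ell$ is a homeomorphism. Exchanging the two sides of the fold defines a homeomorphism $\tau$ near $z$ with

$$\tau(z)=z,\qquad f^{\ell+1}\circ\tau=f^{\ell+1}.$$

For $x\ne z$, the points $f^\ell(x)$ and $f^\ell(\tau x)$ lie in different laps. By condition 1, $\tau$ and its inverse preserve null sets.

*Step 2: the distant past.* Take one typical $x^\circ$, and choose $m\ge1$ so that in its orbit no $t\le-m$ is an echo for time $0$. If $i<j\le-m$ are adjacent for $x^\circ$, then $J_i\cap J_j=\emptyset$, since otherwise (3) would make $j$ an echo. By Lemma 1, all $x\in I$ therefore give the same graph on $(-\infty,-m]$, the same order on its edges, and the same positions of window maxima there.

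Let $-m=i_0>i_1>\cdots$ be the sites $i$ that carry the maximum of $[i,-m]$. Consecutive ones are adjacent. The intervals $J_{i_0},J_{i_1},\dots$ are thus disjoint and arranged in increasing order. They converge to $b$ because $X_{i_r}(x^\circ)\to b$. Put $B=\bigcup_rJ_{i_r}$.

*Step 3: futures that avoid $B$.* A *record* of a forward orbit is a value larger than all preceding ones, the initial value included. Let $Y$ be the set of points whose forward orbit has no record in $B$.

Let $x$ be typical, and take $r$ so large that $\inf J_{i_r}>\max_{-m\le t\le0}X_t(x)$. Suppose a record of $x$ lies in $J_{i_r}$. Then the first $j>0$ with $X_j(x)>\inf J_{i_r}$ satisfies $X_j(x)\in J_{i_r}$. All values strictly between times $i_r$ and $j$ are at most $\inf J_{i_r}$, so these two nodes are adjacent. By (3), $i_r$ is an echo for time $0$.

This can happen for only finitely many $r$. Each $J_{i_r}$ contains finitely many records, because the records increase to $b$. Hence all sufficiently late records of $x$ belong to $Y$.

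For every $\varepsilon>0$, almost every $x\in I$ thus has an iterate in $Y\cap(b-\varepsilon,b)$. By condition 1, this set has positive Lebesgue measure. The image under $f^T$ of any neighbourhood of $z$ contains a left neighbourhood of $b$. Using condition 1 again, $f^{-T}(Y)$ meets every neighbourhood of $z$ in positive measure.

*Step 4: two orbits with one graph.* Fix $r$ so large that $z_{i_r}>z_t$ for all $i_r<t<T$. By Step 3, choose $x\ne z$ such that $f^T(x)\in Y$ and both $x$ and $x'=\tau x$ are typical. Choose it so close to $z$ that both orbits are ordered like $(z_t)$ on the finite window $[i_r,T]$. The two orbits coincide from time $\ell+1\le T$ onwards.

Let $i<j$ be adjacent for $x$. We check that $x'$ orders this pair in the same way. If $j\le-m$, this is Step 2. If $i\ge T$, the values are identical. Otherwise $j>-m$ and $i<T$, and there are two cases.

- If $i\ge i_r$, then $X_T(x)>X_i(x)$ forces $j\le T$. Both sites lie in $[i_r,T]$, where the orders agree.
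- If $i<i_r$, then $j\ge T$, since otherwise $i_r$ would block the edge. Visibility implies that $i$ is one of the sites $i_q$, and that $X_j(x)$ is a record of $f^T(x)$. Thus $X_j(x)=X_j(x')$ lies outside the interval $J_i$, which contains both $X_i(x)$ and $X_i(x')$. Again the orders agree.

By Lemma 1 the two orbits have the same HVG. They have the same value at time $\ell+1$ and lie in different laps at time $\ell$. This contradicts (2). ∎

**Corollary 1.** *The inequalities $0<S(\mu)<h(\mu)$ hold in each of the following cases.*

*(a) The map $f$ is $C^{1+\alpha}$ with finitely many critical points, and $\mu$ is an ergodic absolutely continuous invariant probability measure with Lyapunov exponent $\lambda>0$. Here $h=\lambda$.*

*(b) The map $f$ is continuous and piecewise monotone with $h_{\rm top}(f)>0$, and $\mu$ is an ergodic measure of maximal entropy.*

Appendix II derives both cases from Theorem 1.

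A logistic map $x\mapsto rx(1-x)$ has a measure as in (a) whenever its Lyapunov exponent is positive for Lebesgue almost every initial condition [13]. At all these parameters, the block entropies $H_N$ of the degree and out-degree sequences studied in [6] satisfy

$$\lim_{N\to\infty}\frac{H_N}{N}=\lim_{N\to\infty}(H_N-H_{N-1})\le S<\lambda .$$

In particular, the partition by out-degree is not generating.

### C. Fully chaotic logistic map

At $r=4$ the deficit is substantial.

**Theorem 2.** *For $f(x)=4x(1-x)$ with its absolutely continuous invariant measure,*

$$\frac{47}{60}\log2\le S<\frac78\log2 .$$

Thus $0.542<S<0.607$, whereas $h=\log2\approx0.693$. The proof is an explicit computation, independent of Theorem 1, and is given in Appendix I.

## IV. Number of admissible motifs

**Definition** (*topological motif entropy*). Let $A_n$ be the number of motifs produced by orbit segments of $f$ consisting of $n$ distinct values. Set

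$$S_{\rm top}=\limsup_{n\to\infty}\frac1n\log\max(A_n,1).$$

The corresponding rate for ordinal patterns is $h_{\rm top}$ [3]. To compare the two we need a variational principle.

**Lemma 4.** *Every non-atomic ergodic measure satisfies $S(\mu)\le S_{\rm top}$. If $S_{\rm top}>0$, equality holds for some such measure. The upper limit defining $S_{\rm top}$ is a limit.*

**Proof.** Since $H(M_n)\le\log A_n$, we have $S(\mu)\le\liminf n^{-1}\log A_n$. It therefore suffices to assume $S_{\rm top}>0$ and find $\mu$ with $S(\mu)\ge S_{\rm top}$. We adapt Misiurewicz's proof of the classical variational principle [14].

Choose one segment for each admissible motif of size $n$, and pick one of these segments uniformly at random. Compute the $k_t$ within the segment, and pad both sequences with zeros outside it. By the list rule, $H(k_1,\dots,k_n)=\log A_n$. Subadditivity and concavity give, for each $\ell$,

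$$\ell\log A_n\le\sum_{s=2-\ell}^{n}H(k_s,\dots,k_{s+\ell-1})\le(n+\ell-1)H(P_{n,\ell}),\tag{4}$$

where $P_{n,\ell}$ is the average of the laws of these blocks.

Move the origin to a uniformly chosen site of $[1,n]$. Since $\sum k_t\le n$, the resulting laws are tight. Along a subsequence realising $S_{\rm top}$, they converge to a stationary process $(x_t,k_t)$ with $x_{t+1}=f(x_t)$ and $\mathbb E k_0\le1$. Almost surely it has the following property:

(A) Each finite piece can be approximated by pieces of the chosen segments, with the same $k$-values and arbitrarily close $x$-values.

By (4) and the continuity of entropy under bounded means, the limit process $(k_t)$ has entropy rate at least $S_{\rm top}$. Pass to an ergodic component of the joint process that retains this inequality, property (A) and a finite mean for $k_0$. Let $\mu$ be the law of its $x_0$.

If $\mu$ is non-atomic, the number of earlier lower neighbours of a node is fixed by finitely many strict inequalities. By (A), that number equals $k_t$. Lemma 2 then gives $S(\mu)\ge S_{\rm top}$.

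Otherwise $\mu$ is carried by a periodic orbit, of least period $p$ and highest point $q$. We show that $(k_t)$ is then $2p$-periodic, which contradicts its positive entropy.

Consider a long piece of a chosen segment that stays very close to this orbit, and ignore a bounded number of sites at its ends. It avoids $q$, since its values are distinct. The maps $f^p$ and $f^{2p}$ are strictly monotone on each small one-sided neighbourhood of $q$. So the side of one visit near $q$ determines the side of the next, and after the first visit the sides are either constant or alternating.

In the first case call all these visits *summits* and put $P=p$. In the second case call the visits above $q$ summits and put $P=2p$. The summits lie in a one-sided neighbourhood $U$ of $q$ on which $g=f^P$ is increasing, so they form a monotone sequence. Values between consecutive summits are lower than both, and the counts $k_t$ at those sites depend only on the phase modulo $P$.

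A summit $y'=g(y)$ counts a fixed number of the nodes between $y$ and $y'$. If $y'<y$, it counts nothing else. If $y'>y$, it also counts $y$, but no earlier value $w$. Indeed, such a $w$ would satisfy $y<w<y'$, so that $w\in U$ and $g(w)>y'$. The value $g(w)$ occurs after $w$ and before $y'$, and would block the edge. Hence $(k_t)$ is $P$-periodic along the piece, and (A) completes the proof. ∎

**Theorem 3.** *Let $f$ be continuous and piecewise monotone. If $h_{\rm top}=0$, then $S_{\rm top}=0$. If $h_{\rm top}>0$, then*

$$0<S_{\rm top}<h_{\rm top}.$$

**Proof.** Lemma 4 and $S(\mu)\le h(\mu)\le h_{\rm top}$ give $S_{\rm top}\le h_{\rm top}$. If $h_{\rm top}>0$, an ergodic measure of maximal entropy exists [15], so $S_{\rm top}>0$ by Corollary 1(b).

Take $\mu$ with $S(\mu)=S_{\rm top}$. If $h(\mu)<h_{\rm top}$, we are done. Otherwise Corollary 1(b) gives $S(\mu)<h(\mu)=h_{\rm top}$. ∎

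For every such map of positive entropy, an admissible motif therefore merges on average exponentially many of the ordinal patterns that the map actually produces.

## V. Sharpness

**Continuity cannot be dropped.** For $x\mapsto2x \bmod 1$ with Lebesgue measure, the binary digit $a_t$ equals $1$ exactly when $x_{t+1}<x_t$. The graph determines the orbit, and $S=h=\log2$.

**Regularity cannot be dropped.** In the coding of Appendix I, keep the ranks $r_j$ independent and geometric, but set every sign $\epsilon_j=+1$. This defines an ergodic measure of positive entropy for the fully chaotic logistic map. The graph determines the ranks and hence the orbit, so $S=h$.

**Neither inequality in Theorem 1 can be improved by a universal factor.** For a continuous map with at least two laps, each affine and onto, Lebesgue measure is regular, because $x_0$ is independent of $\omega$. With $d$ equal laps, $S/h\le\log4/\log d\to0$.

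Now take three laps of lengths $(1-\delta)/2$, $\delta$, $(1-\delta)/2$, with the outer two increasing. Points in the first lap move up and points in the third move down. So $G$ predicts $a_0$ with error probability at most $\delta$. By (1) and Fano's inequality, $S/h\to1$ as $\delta\to0$.

## VI. Conclusions

For continuous piecewise monotone maps, HVG motifs detect topological chaos exactly: their number grows exponentially if and only if $h_{\rm top}>0$. Their growth rate then always underestimates $h_{\rm top}$. For the measures of Corollary 1, motif and degree entropies likewise converge to values below the Kolmogorov–Sinai entropy, so longer windows and more data cannot remove the bias.

We have not determined the exact value of $S$ for the fully chaotic logistic map. The corresponding question for the natural visibility graph also remains open. Its edges can cross, so the proof of Lemma 3 does not apply.

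## APPENDIX I: explicit bounds for the fully chaotic logistic map

The increasing conjugacy $x\mapsto\sin^2(\pi x/2)$ lets us work with the tent map $x\mapsto1-|2x-1|$ and Lebesgue measure. As in [6], we split the interval at the nonzero fixed point.

Call a value $x>2/3$ a *peak*. Peaks are exactly the values followed by a descent, and they have frequency $1/3$. A peak has *depth* $u=3(1-x)$, and its *rank* is the integer $r\ge1$ with $2^{-r}<u<2^{1-r}$. Peaks of higher rank are higher.

A peak is followed by the increasing run $2u/3,\,4u/3,\dots,2^ru/3$, and then by the next peak. Let $\epsilon=\pm1$ according as the last point of the run lies above or below $1/2$. Numbering the peaks consecutively, we get

$$u_j=2^{-r_j-1}(3+\epsilon_ju_{j+1}).\tag{5}$$

Every branch of the map $u_j\mapsto u_{j+1}$ is affine and onto $(0,1)$. Hence the ranks and signs are all independent, the signs are fair, and $\mathbb P(r_j=r)=2^{-r}$. In particular $H(r_j)=2\log2$.

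A *cluster* is a maximal set of peaks of equal rank with no peak of higher rank between them. Starting from a peak of rank $r$, in either direction, the next peak of rank at least $r$ has rank exactly $r$ with probability $1/2$. So the cluster of a given peak has size $m$ with probability $m2^{-m-1}$.

**Upper bound.** In a window without peaks, the maximum is at the right end. In any other window it is among the peaks of highest rank, which are consecutive members of one cluster. The positions of the maxima of all subwindows of $m$ distinct numbers are encoded by their Cartesian tree [16]. The number of such trees is the Catalan number $C_m$.

Thus $M_n$ is determined by the position of the first peak in $[1,n]$, the ranks of the peaks in $[1,n]$, and one tree for each cluster truncated to $[1,n]$.

With probability tending to one, there are $(1/3+o(1))n$ peaks, and their ranks belong to a typical set of size $\exp\big((\tfrac23\log2+o(1))n\big)$.

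The ratio $C_{m+1}/C_m=2(2m+1)/(m+2)$ increases to $4$, so $(\log C_m)/m$ is nondecreasing and bounded. We can therefore bound the logarithm of the number of choices of trees by charging $(\log C_m)/m$ to each peak, where $m$ is the size of its untruncated cluster. By the ergodic theorem, the average charge tends to

$$\gamma=\sum_{m\ge1}2^{-m-1}\log C_m .$$

The exceptional event contributes $o(n)$ to $H(M_n)$, since there are at most $4^n$ motifs. Hence $S\le(2\log2+\gamma)/3$. Using $C_m\le132\cdot4^{m-6}$ for $m\ge6$,

$$\frac{\gamma}{\log2}\le\frac18+\frac{\log_25}{16}+\frac{\log_214}{32}+\frac{\log_242}{64}+\frac{\log_2132+2}{64}<0.615<\frac58 .$$

This gives $S<\frac78\log2$.

**Lower bound.** We estimate (1). The graph determines the descents, hence the peaks and all their ranks. If $x_1$ is not a peak, exactly one of its two preimages is a peak, so $G$ determines $a_0$.

Condition now on $x_1$ being a peak, and give it number $1$. Then $a_0$ is equivalent to $\epsilon_0$, and $x_1$ determines $u_1,u_2,\dots$. If peak $j$ is next to peak $0$ in its cluster, the two are adjacent in $G$. By (5), $G$ then reveals the sign of $\epsilon_0u_1-\epsilon_ju_{j+1}$. This sign is $\epsilon_0$ whenever $u_1>u_{j+1}$. That happens on the following two disjoint events, both determined by $(x_1,G)$.

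*First event: $r_0=r_1\in\{1,2\}$ and $u_1>u_2$.* Here $j=1$. For common rank $r$, the inequality reads $u_2<3/(2^{r+1}-\epsilon_1)$. The probability is therefore

$$\frac14\cdot\frac12\Big(1+\frac35\Big)+\frac1{16}\cdot\frac12\Big(\frac37+\frac13\Big)=\frac15+\frac1{42}.$$

*Second event: $r_0>r_1$, and a peak $j$ next to $0$ in its cluster has $r_{j+1}>r_1$.* Condition on $r_0=R>r=r_1$. On each side, the nearest peak $j$ of rank at least $R$ has rank exactly $R$ with probability $1/2$. Independently of this, $r_{j+1}$ has the law of a fresh rank on the right side, and the law of the minimum of a fresh rank and $R$ on the left side. In both cases it exceeds $r$ with probability $2^{-r}$. The two sides are independent, so the event has probability

$$\sum_{r\ge1}4^{-r}\big(2^{-r}-4^{-r-1}\big)=\frac17-\frac1{60}.$$

The two probabilities sum to $7/20$. Hence $h-S\le\frac13\cdot\frac{13}{20}\log2=\frac{13}{60}\log2$, which completes the proof of Theorem 2. ∎

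## APPENDIX II: proof of Corollary 1

Conditional densities of the kind needed here go back to Ledrappier [17]. We derive the form that we use.

### A. Absolutely continuous measures

We use two results of Dobbs [18, Theorems 5 and 16]. Under the hypotheses of (a), first, $h=\lambda$. Second, for almost every orbit, some neighbourhood of $x_0$ pulls back diffeomorphically along $x_{-1},x_{-2},\dots$. The lengths of the pull-backs tend to zero, and $|(f^n)'|$ varies by a factor of at most $4$ on the $n$th one.

Condition 1 of regularity is clear. For condition 2, choose an interval $I$ with rational endpoints such that, on an event $\mathcal A$ of positive probability, $I$ contains $x_0$ and lies in this neighbourhood. On $\mathcal A$, let $J_{-n}\ni x_{-n}$ be the pull-back of $I$. For a rational interval $E\subset I$,

$$\frac{\mathbb P(x_0\in E\mid a_{-n},\dots,a_{-1})}{\mathbb P(x_0\in I\mid a_{-n},\dots,a_{-1})}=\frac{\mu(J_{-n}\cap f^{-n}E)}{\mu(J_{-n})}.\tag{6}$$

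By Lebesgue's differentiation theorem and Egorov's theorem, there is a set $Q$ with $\mu(Q)>0$ and the following property. On intervals $J$ meeting $Q$, the total variation distance between normalised $\mu$ and normalised length tends to zero uniformly as $|J|\to0$.

Almost surely $x_{-n}\in Q$ infinitely often. Along these times, (6) is at least $|E|/(4|I|)-o(1)$. Martingale convergence gives, almost surely on $\mathcal A$,

$$\mathbb P(x_0\in E\mid\omega)\ge\frac{|E|}{4|I|}\,\mathbb P(x_0\in I\mid\omega).$$

The inequality extends from rational intervals to Borel sets, and the last factor is almost surely positive on $\mathcal A$. So $\mu$ is regular, and Theorem 1 proves (a).

### B. Maps of constant slope

Suppose that $f$ has slopes $\pm s$ with $s>1$, and that $\mu$ is ergodic with $h=\log s$. We show that $\mu$ is regular. Condition 1 is again clear.

Let $D_t\ni x_t$ be the compact interval of points that have a backward orbit through $Z_{a_{t-1}},Z_{a_{t-2}},\dots$. Then $D_{t+1}=f(D_t\cap Z_{a_t})$. If $D_t$ is a point, so is $D_{t+1}$, and by ergodicity this event has probability $0$ or $1$. Probability $1$ would make $x_0$ a function of $\omega$ and give $h=0$. We may thus define

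$$q_t=\frac{|D_t\cap Z_{a_t}|}{|D_t|}=\frac{|D_{t+1}|}{s|D_t|}\in(0,1].$$

By telescoping and stationarity, $-\frac1n\sum_{t=0}^{n-1}\log q_t\to\log s$ in probability. The ergodic theorem for nonnegative functions gives

$$\mathbb E(-\log q_0)=\log s=H(a_0\mid\omega).$$

This is the equality case of Gibbs' inequality, so $\mathbb P(a_0=a\mid\omega)=|D_0\cap Z_a|/|D_0|$.

Iterating, each word $a_0\dots a_{n-1}$ has conditional probability equal to the proportion of $D_0$ with that itinerary. These intervals have length at most $s^{-n}$, so $x_0$ is conditionally uniform on $D_0$. Any rational interval $I$ with $\mathbb P(I\subset D_0)>0$ then verifies condition 2.

### C. Measures of maximal entropy

Let $\mu$ be as in (b). A *cycle* of length $p$ is a family of nondegenerate compact intervals $K_0,\dots,K_{p-1}$ with disjoint interiors, whose union carries $\mu$, and with $f(K_i)\subset K_{i+1\bmod p}$. The whole interval is a cycle of length $1$.

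For any cycle, the normalised restriction $\mu_0$ of $\mu$ to $K_0$ is ergodic for $F=f^p|_{K_0}$ and has entropy $ph$. Each turning point is interior to at most one $K_i$, so $F$ has at most $2^{d-1}$ laps. Hence $ph\le(d-1)\log2$, and $p$ is bounded.

Take a cycle of maximal length, labelled so that $K_0$ is the highest interval. Given the phase, the edges between visits to $K_0$ are those of the HVG of the $F$-orbit. All other edges are fixed by the order of the $K_i$. Therefore $S(F,\mu_0)=pS(f,\mu)$, and it suffices to treat $F$.

Let $K'\subset K_0$ be the smallest compact interval with $F(K')\subset K'$ and $\mu_0(K')=1$. Then $h_{\rm top}(F|_{K'})=ph=:\log s$. The Milnor–Thurston theorem [19] states that a continuous piecewise monotone map of entropy $\log s>0$ is semiconjugate, by a continuous nondecreasing surjection $\varphi$ onto $[0,1]$, to a continuous piecewise affine map $g$ with slopes $\pm s$. Apply it to $F|_{K'}$.

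If $\varphi_*\mu_0$ had an atom, it would be carried by a periodic orbit of $g$, say of period $r$. The $\varphi$-preimages $L_1,\dots,L_r$ of its points would be disjoint nondegenerate compact intervals, mapped cyclically into one another by $F$. The case $r=1$ contradicts the minimality of $K'$. If $r>1$, the intervals $f^i(L_j)$ with $0\le i<p$ form a cycle of length $pr$, which contradicts the maximality of $p$.

So $\varphi_*\mu_0$ is non-atomic, and $\varphi$ is strictly increasing on a set of full $\mu_0$-measure. It therefore preserves both the HVG and the entropy. By part B, $\varphi_*\mu_0$ is regular for $g$. Theorem 1 gives $0<pS(\mu)<ph(\mu)$, which proves (b). ∎
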